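# Paying Best-Responding Jurors Without Knowing Their Cost of Effort

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of keeping a jury of strategic agents correct over many adjudication tasks, in the model and under the best-response dynamics of Caragiannis and Schwartzbach. The jury has odd size $n$, a constant fraction above one half of it is well-informed, and the payment function is fixed in advance. The effort functions have a common, known, smooth shape, but their scale is known only to lie in an interval. For polynomially many rounds (at least $\sqrt n$), we determine the optimal effort per round up to logarithmic factors. It is $\tilde\Theta(\sqrt n)$ if the scale is known exactly. Any fixed uncertainty, however small, raises it to $\Theta(n)$ for the class of payments over which Caragiannis and Schwartzbach optimize. We characterize the payments that guarantee simple equilibria for all effort functions, and show that the optimum in this larger class is $\tilde\Theta(n^{5/6})$. Over all payment functions it is $\tilde\Theta(n^{3/4})$, and attaining this requires sometimes rewarding a vote against the majority.

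## 1 Introduction

We consider disputes that are resolved by anonymous jurors who have no stake in the verdict, as in Web3 arbitration. Verdicts cannot be verified, so a juror can be paid only according to how many others voted as she did. Caragiannis and Schwartzbach [2023] model this as a game in which each juror chooses an effort and a vote. They give a sufficient condition on payments under which all equilibria are *simple*, meaning that no two jurors lean in opposite directions. Subject to this condition, they compute by linear programming the cheapest payments that support a desired equilibrium.

Their simulations of best-response dynamics leave two difficulties open. Under the cheapest payments, the jury can drift away from the desired equilibrium and stop working. Also, tuning any of their payment functions requires an estimate of the jurors' effort functions. Generous rewards avoid both difficulties, but they buy constant effort from each of the $n$ jurors. This is wasteful, as a total effort of order $\sqrt n$ is enough for a probably correct majority. This suggests the following question.

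> *How cheaply can a fixed payment function keep a best-responding jury correct, if the cost of effort is known only approximately?*

**Our contributions.** We answer this question for the scenario simulated by Caragiannis and Schwartzbach, with one unknown parameter added. Well-informed agents have effort function $f(\lambda/\theta)$ and misinformed agents have its complement. The designer knows the smooth function $f$, but knows about $\theta$ only that it lies in $[1,1+\eta]$, for a constant $\eta\in(0,1]$. For every such $\theta$, the verdict after $R$ rounds must be correct with probability at least $2/3$. The cost is the worst-case expected effort per round. It equals the budget needed to compensate the jury in expectation.

For odd $n$ and $\sqrt n\le R\le n^{O(1)}$, the optimal costs are as follows.

| Scale | Payment functions | Lower bound | Upper bound |
|---|---|---|---|
| unknown | those satisfying the condition of Caragiannis and Schwartzbach | $\Omega(n)$ | $O(n)$ |
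| unknown | all that guarantee simple equilibria | $\Omega(n^{5/6})$ | $O(n^{5/6}\log^{1/6}n)$ |
| unknown | all | $\Omega(n^{3/4})$ | $O(n^{3/4}\log^{1/4}n)$ |
| known | any of these classes | $\Omega(n^{1/2})$ | $O(n^{1/2}\log^{1/2}n)$ |

The lower bounds hold for every $R\ge3$. By the first row, no constraints added to the linear program can make it beat a generous flat reward by more than a constant factor. The second row rests on an exact characterization: equilibria are simple for all effort functions if and only if joining the majority never pays less than joining the minority.

The exponents arise because the last tally is the only memory of the process, so it must record information about $\theta$. Informally, at cost $nb$ the tally stays within about $nb$ of a tie. Voting noise then leaves $b\sqrt n$ distinguishable tallies. The incentive to work must exceed $\theta$, but only by $O(b)$, so $1/b$ incentive levels are needed. Hence $b\sqrt n\gtrsim1/b$, which gives the exponent $3/4$. If payments favour the majority, each level must moreover serve $b\sqrt n$ distinguishable values of $\theta$. Each of them needs its own *pair* of consecutive tallies, among the $b^2\sqrt n$ tallies of that level. Hence $(b^2\sqrt n)^2\gtrsim b\sqrt n$, which gives $5/6$.

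**Related work.** The closest work is that of Caragiannis and Schwartzbach [2023], who study their dynamics experimentally. We are not aware of earlier cost bounds for these dynamics. For a single task with known costs, Azrieli [2021] characterizes the cheapest contracts under which experts monitor each other. Beccuti and Schneider [2026] show, in a weighted voting model, that a budget $B$ buys an accuracy advantage of $O(B/\sqrt n)$ at symmetric equilibria. The last row of our table reflects the same phenomenon and is included only as a benchmark.

Liu and Chen [2016; 2017] handle unknown effort costs in peer prediction by adjusting rewards over time. Our payment function cannot be adjusted. Shnayder et al. [2016], Feng et al. [2022], and Frongillo et al. [2025] analyze peer prediction under learning dynamics, focusing on which reporting strategies are stable or are eventually learned.

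Several of our tools are classical. The characterization uses the preservation of single crossing under likelihood-ratio shifts [Karlin and Rubin, 1956]. The linear lower bound uses a monotone comparison of the kind familiar from supermodular games [Milgrom and Roberts, 1990]. Storing quantized information in a noisy controlled state is an idea from decentralized control [Witsenhausen, 1968; Mitter and Sahai, 1999]. Our $n^{5/6}$ construction adapts the two-digit construction of additive bases (see Rohrbach [1937]).

## 2 Modeling assumptions and notation

We first recall the game of Caragiannis and Schwartzbach. There are $n\ge3$ agents, and $n$ is odd throughout. Each votes for the ground truth $T$ or for the other alternative $F$, and the majority determines the verdict. An agent receives $p(x)\in\mathbb R$ if an $x$-fraction of the jury casts the same vote as she does. If $m$ of the others vote for $T$, her *incentive* to vote for $T$ is
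$$q(m)=p\left(\frac{1+m}{n}\right)-p\left(\frac{n-m}{n}\right).$$
Note that $q(n-1-m)=-q(m)$. Conversely, any values $q(m)$ for $n/2<m\le n-1$ extend uniquely to such an antisymmetric function, which is realized by $p((1+m)/n)=q(m)/2$.

With effort $\lambda\ge0$, agent $i$ obtains a signal that equals $T$ with probability $f_i(\lambda)$. The effort function $f_i$ is continuously differentiable and has $f_i(0)=1/2$. It is either strictly increasing and strictly concave (the agent is *well-informed*) or strictly decreasing and strictly convex (she is *misinformed*). Agents maximize expected payment minus effort.

Lemma 1 of Caragiannis and Schwartzbach [2023] gives the best response to an expected incentive $Q$. If $|f_i'(0)Q|\le1$, the agent exerts no effort and her vote is uniformly random. Otherwise, she exerts the effort $\lambda$ with $|f_i'(\lambda)Q|=1$. She then casts her signal if $f_i'(0)Q>0$, and its opposite if $f_i'(0)Q<0$. We call her probability of voting for $T$, minus $1/2$, her *bias*. A non-zero bias always has the sign of $Q$.

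We call $p$ *supermodular* if $q$ is non-decreasing. This is exactly the condition in Lemma 4 of Caragiannis and Schwartzbach, which their linear program imposes. We call $p$ *majority-favouring* if $q(m)\ge0$ for all $m>n/2$. By antisymmetry, supermodular payments are majority-favouring.

**The jury and its dynamics.** Except in Section 3, we consider the following scenario. Fix a three times continuously differentiable $f:[0,\infty)\to[1/2,1)$ with $f(0)=1/2$, $f'>0$ and $f''<0$, normalized so that $f'(0)=1$. Fix also $\rho\in(1/2,1]$, $\epsilon>0$ and $\eta\in(0,1]$. There are $\lceil\rho n\rceil$ agents with effort function $f(\lambda/\theta)$, and the others have $1-f(\lambda/\theta)$, where $\theta\in[1,1+\eta]$. For example, $f(\lambda)=1-e^{-2\lambda}/2$ and $\theta=2$ give the functions simulated by Caragiannis and Schwartzbach. We write $\tau=\ln\theta$ and $\ell=\ln(1+\eta)$. Constants may depend on $f,\rho,\epsilon,\eta$ only, and $n$ is sufficiently large.

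In round $0$, every agent exerts effort $\epsilon$ and casts her signal. In each of the rounds $1,\dots,R$, where $R\ge3$, an agent's *feedback* is the number $m$ of other agents who voted for $T$ in the previous round, and she best-responds to $q(m)$. The *tally* $K_t$ is the number of $T$-votes in round $t$.

A payment function is *reliable* if $\Pr[K_R>n/2]\ge2/3$ for every $\theta\in[1,1+\eta]$. Its *cost* is the supremum over these $\theta$ of the jury's expected total effort, averaged over rounds $1,\dots,R$. No smaller budget per round can compensate the agents. The next lemma shows that no larger budget is needed.

**Lemma 1 (fixed budget).** *For every payment function and every $B$, there is a payment function with the same incentives that pays exactly $B$ in total, whatever the votes.*

*Proof.* Write $p_k$ for the new value at $k/n$. Set $p_n=B/n$. For $k=1,\dots,(n-1)/2$ in turn, set
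$$p_k=p_{n-k+1}-q(n-k),\qquad p_{n-k}=\frac{B-kp_k}{n-k}.$$
The first equation gives the required incentives for all $m>n/2$. The second, together with the choice of $p_n$, gives the total. ∎

If the well-informed agents form a uniformly random subset of the jury and $B$ is the cost, then by symmetry every agent has non-negative expected total utility over rounds $1,\dots,R$. As in the original model, individual payments may be negative.

**Basic properties.** For $y\ge0$, let
$$\Lambda(y)=(f')^{-1}(e^{-y}),\qquad G(y)=f(\Lambda(y))-\tfrac12,$$
and let both be zero for $y<0$. On $[0,\infty)$, both are twice continuously differentiable with positive derivative. Also, $\Lambda$ is unbounded, $G<1/2$, and $G\le\Lambda$. An agent of either type with incentive $Q$ has
$$\text{effort }\ \theta\,\Lambda(\ln|Q|-\tau)\qquad\text{and bias }\ \operatorname{sgn}(Q)\,G(\ln|Q|-\tau).\tag{1}$$
Thus $(K_t)$ is a Markov chain. In state $k$, there are $k$ agents with incentive $q(k-1)$ and $n-k$ with incentive $q(k)$. Let $P_\tau(k,k')$ be the transition probabilities, $e(k)$ the total effort exerted in response to state $k$, and $H(k)$ the largest absolute incentive of an agent in that state. An agent's absolute bias is at most her effort, so
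$$\mathbb E|K_{t+1}-n/2|\le\mathbb E[e(K_t)]+\sqrt n/2.\tag{2}$$

We use two standard facts about a sum of independent Bernoulli variables. Its distribution is log-concave, by Newton's inequalities, and hence unimodal. If its variance is $V$, it takes each value with probability at most $\sqrt{\pi/(8V)}$. The latter follows by Fourier inversion, since its characteristic function has modulus at most $e^{-2Vs^2/\pi^2}$ for $|s|\le\pi$. When the absolute biases sum to at most $n/4$, the tally has variance at least $n/8$. Hence
$$e(k)\le n/4\quad\Longrightarrow\quad P_\tau(k,k')\le2/\sqrt n\ \text{ for all }k'.\tag{3}$$

Finally, call state $k$ *idle* if $H(k)\le\theta$. From an idle state, the next tally has distribution $\mathrm{Bin}(n,1/2)$. Let $v_t(k)$ be the probability that $K_R>n/2$ when the chain is in state $k$ at time $t$. Antisymmetry gives $P_\tau(n-k,n-k')=P_\tau(k,k')$, and so
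$$v_t(k)+v_t(n-k)=1,\qquad v_t(k)=\tfrac12\ \text{ if $k$ is idle and }t<R.\tag{4}$$

## 3 Equilibrium analysis

We begin by determining how far the condition for simple equilibria can be relaxed. This section concerns a single task and arbitrary effort functions. An equilibrium is *simple* if it does not contain both an agent with positive bias and one with negative bias. We write $m_i$ for the number of $T$-votes cast by agents other than $i$.

**Theorem 2 (simple equilibria).** *A payment function has only simple equilibria, for every choice of the effort functions, if and only if it is majority-favouring.*

*Proof.* Let $p$ be majority-favouring. Suppose that, at an equilibrium, agents $1$ and $2$ vote for $T$ with probabilities $\pi_1>1/2>\pi_2$. Then $\mathbb E[q(m_1)]>0>\mathbb E[q(m_2)]$.

Let $g$ be the probability mass function of the number of $T$-votes among the other $n-2$ agents. Effort functions are strictly monotone, so they never take the values $0$ or $1$. Thus $g$ is positive and log-concave on $\{0,\dots,n-2\}$. For $0\le m\le n-1$, let
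$$r(m)=\frac{\Pr[m_2=m]}{\Pr[m_1=m]}=\frac{(1-\pi_1)g(m)+\pi_1g(m-1)}{(1-\pi_2)g(m)+\pi_2g(m-1)}.$$
This ratio is positive. It is non-decreasing, because $g(m-1)/g(m)$ is non-decreasing and $\pi_1>\pi_2$. With $r^*=r((n-1)/2)$, we therefore have $q(m)(r(m)-r^*)\ge0$ for all $m$. It follows that
$$\mathbb E[q(m_2)]=\mathbb E[q(m_1)r(m_1)]\ge r^*\,\mathbb E[q(m_1)]>0,$$
a contradiction.

Conversely, suppose that $p$ is not majority-favouring. By antisymmetry, there are $j<k$ with $q(j)>0>q(k)$. Choose them with $k-j$ minimal, so that $q$ vanishes strictly between them. Form three groups of $j+1$, $n-k$ and $k-j-1$ agents, who vote for $T$ with probabilities $1-\zeta$, $\zeta$ and $1/2$, respectively. The first two groups are non-empty.

As $\zeta\to0$, the quantity $Q_i=\mathbb E[q(m_i)]$ tends to $2^{-(k-j-1)}q(j)>0$ in the first group and to $2^{-(k-j-1)}q(k)<0$ in the second. Fix $\zeta\in(0,1/2)$ small enough that these signs hold. Give agent $i$ the effort function $1-e^{-\lambda/\kappa_i}/2$, where $\kappa_i=\zeta|Q_i|$ in the first two groups and $\kappa_i=|Q_i|+1$ in the third. The best responses then have exactly the prescribed voting probabilities. They form an equilibrium that is not simple. ∎

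## 4 Lower bounds on the cost of correct adjudication

We now turn to the dynamics. Our first lemma says that a cheap and reliable payment function must provide, for every scale, many states that are close to a tie and barely induce effort. Moreover, these states must often lead to each other.

**Lemma 3 (cheap transitions).** *There are constants $A>0$ and $0<b_0\le\min\{1/480,\ell/A\}$ with the following property. Let $p$ be reliable with cost at most $nb$, where $n^{-1/2}\le b\le b_0$. Define*
$$W=\{k:|k-n/2|\le120nb\},\qquad S_\tau=\{k\in W:0<\ln H(k)-\tau\le Ab\}.$$
*Then, for every $\tau\in[0,\ell]$,*
$$\sum_{k,k'\in S_\tau}P_\tau(k,k')\ge\frac{\sqrt n}{12}.\tag{5}$$

*Proof.* Let $A=480\max_{[0,1]}(\Lambda^{-1})'$ and $b_0=\min\{1/480,\ell/A\}$, and fix $\tau$. By (4), once an idle state occurs before round $R$, the last verdict is correct with conditional probability $1/2$. Reliability therefore implies that, with probability at least $1/3$, none of $K_0,\dots,K_{R-1}$ is idle.

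Draw $t$ uniformly from $\{1,\dots,R-2\}$, independently of the chain. Each of $e(K_{t-1})$, $e(K_t)$ and $e(K_{t+1})$ has expectation at most $nbR/(R-2)\le3nb$. By (2), each of $|K_t-n/2|$ and $|K_{t+1}-n/2|$ has expectation at most $4nb$. By Markov's inequality, each of these five quantities exceeds $120nb$ with probability at most $1/30$. Hence there is a fixed $t$ for which the following event has probability at least $1/6$: all five quantities are at most $120nb$, and neither $K_t$ nor $K_{t+1}$ is idle.

On this event, let $k$ be $K_t$ or $K_{t+1}$. Then $k\in W\subseteq[n/4,3n/4]$, so at least $n/4$ agents have absolute incentive $H(k)$. By (1),
$$\frac n4\,\Lambda(\ln H(k)-\tau)\le e(k)\le120nb.$$
Thus $0<\ln H(k)-\tau\le\Lambda^{-1}(480b)\le Ab$, that is, $k\in S_\tau$. Since $120nb\le n/4$, we obtain from (3) that
$$\frac16\le\sum_{k,k'\in S_\tau}\Pr[e(K_{t-1})\le n/4,\ K_t=k]\;P_\tau(k,k')\le\frac2{\sqrt n}\sum_{k,k'\in S_\tau}P_\tau(k,k').\qquad∎$$

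In the next two proofs, we take $b=\max\{C/n,n^{-1/2}\}$, where $C$ is the cost. It suffices to bound $b$ from below, and we may assume that $b\le b_0$. Note that $|W|\le241nb$. Also, a state $k$ can belong to $S_\tau$ only if $\tau$ lies in the interval
$$I_k=[\ln H(k)-Ab,\ \ln H(k)),$$
which we take to be empty if $H(k)=0$.

**Theorem 4.** *Every reliable payment function has cost $\Omega(n^{3/4})$.*

*Proof.* By (5), $|S_\tau|\ge\sqrt n/12$ for every $\tau\in[0,\ell]$. Hence
$$\frac{\ell\sqrt n}{12}\le\int_0^\ell|S_\tau|\,d\tau\le|W|\cdot Ab\le241Anb^2,$$
which gives $b=\Omega(n^{-1/4})$. ∎

Under majority-favouring payments, a change of scale moves all biases in the same direction. Each transition is then useful only for a narrow range of scales.

**Theorem 5.** *Every reliable majority-favouring payment function has cost $\Omega(n^{5/6})$.*

*Proof.* Let $\gamma=\min_{[0,1]}G'>0$. We first show that, for all $k\in W$ and all $k'$,
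$$\int_{I_k}P_\tau(k,k')\,d\tau\le\frac8{\gamma n},\tag{6}$$
where $P_\tau$ is defined through (1) for every real $\tau$.

Let $K$ be the tally that follows state $k$. Let $K^{-i}$ be this tally without the vote of agent $i$, and let $\pi_i(\tau)$ be her probability of voting for $T$. The incentives in state $k$ are all non-negative if $k>n/2$, and all non-positive otherwise. So the functions $\pi_i$ are all monotone in the same direction. They are continuous and piecewise continuously differentiable. Since $Ab\le1$, each agent with absolute incentive $H(k)$ has $|\pi_i'|\ge\gamma$ on $I_k$, and there are at least $n/4$ such agents.

The function $\Phi(\tau)=\Pr[K\ge k']+\Pr[K\ge k'+1]$ is therefore monotone. At all but finitely many points of $I_k$, it satisfies
$$|\Phi'(\tau)|=\sum_i|\pi_i'(\tau)|\cdot\Pr\big[K^{-i}\in\{k'-1,k'\}\big]\ge\frac{\gamma n}4\,P_\tau(k,k').$$
The inequality holds because $K=k'$ implies $K^{-i}\in\{k'-1,k'\}$. As $0\le\Phi\le2$, integration gives (6).

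Now choose $J=\lfloor\ell/(Ab)\rfloor\ge\ell/(2Ab)$ consecutive half-open intervals of length $Ab$ in $[0,\ell]$. Each $I_k$ meets at most two of them. So for one of them, say $I$, the set $U=\bigcup_{\tau\in I}S_\tau$ satisfies
$$|U|\le2|W|/J=O(nb^2).$$
Integrating (5) over $I$ and applying (6) to every pair of states in $U$, we get
$$Ab\cdot\frac{\sqrt n}{12}\le|U|^2\cdot\frac8{\gamma n}=O(nb^4).$$
Hence $b=\Omega(n^{-1/6})$. ∎

For supermodular payments, the two extreme scales already force linear cost. Incentives that keep the jury working when effort is expensive make it work far too hard when effort is cheap.

**Theorem 6.** *Every reliable supermodular payment function has cost $\Omega(n)$.*

*Proof.* Let $\pi_\theta(Q)$ be the probability of a $T$-vote under incentive $Q$. By (1), it is non-decreasing in $Q$, and it is non-increasing in $\theta$ when $Q\ge0$. Using independent uniform variables $\xi_{t,i}\in[0,1]$, we can realize the chain as
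$$K_{t+1}=\sum_{i=1}^n\mathbf 1\Big[\xi_{t,i}\le\pi_\theta\big(q(K_t-\mathbf 1[i\le K_t])\big)\Big].\tag{7}$$
The right-hand side is non-decreasing in $K_t$. Hence each $v_t$ is non-decreasing, and (4) gives $v_t(k)\le1/2$ for $k<n/2$.

Let $(K_t)$ be the chain for $\theta=1+\eta$. Let $\mathcal E$ be the event that, for all $t<R$, the state $K_t$ exceeds $n/2$ and is not idle. At the first time this fails, $v_t(K_t)\le1/2$. Reliability thus gives $\Pr[\mathcal E]\ge1/3$.

Let $(K_t')$ be the chain for $\theta=1$, driven by the same variables $\xi_{t,i}$. We have
$$\mathbb E[K_0']-\mathbb E[K_0]=(2\lceil\rho n\rceil-n)\Big(f(\epsilon)-f\big(\tfrac{\epsilon}{1+\eta}\big)\Big)=\Omega(n).$$
By Chebyshev's inequality, $K_0'\ge K_0$ with probability $1-o(1)$. So, with probability at least $1/4$, both this inequality and $\mathcal E$ hold. In that case the incentives in the first chain are non-negative at all times $t<R$, and induction using (7) gives $K_t'\ge K_t$ for all $t<R$.

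On this event, fix $t<R$. If $K_t'\le3n/4$, then
$$q(K_t')\ge q(K_t)=H(K_t)>1+\eta.$$
At least $n/4$ agents of the second jury then exert effort at least $\Lambda(\ell)$. Otherwise, $|K_t'-n/2|>n/4$. Thus, with $e$ evaluated at $\theta=1$,
$$\mathbb E[e(K_t')]+\mathbb E|K_t'-n/2|\ge\frac n{16}\min\{1,\Lambda(\ell)\}.$$
Sum over $t=1,\dots,R-1$ and apply (2). The cost $C$ satisfies $2RC+R\sqrt n/2=\Omega(Rn)$. ∎

Equilibrium conditions alone do not reveal these costs. Let $w=\sqrt{\ln n/n}$. Consider the supermodular payments with $q(m)=5$ for $m\ge(n-1)(1/2+2w)$ and $q(m)=0$ for all other $m>n/2$, and let $\theta\in[1,2]$. By Hoeffding's inequality, the best response to a common bias $w$ has bias zero, while the best response to a common bias $3w$ has bias at least $G(\ln2)>3w$. By continuity, some common bias in $(w,3w)$ is an equilibrium. Its total effort is $O(\sqrt{n\log n})$ and its error probability is at most $n^{-2}$. So one payment function supports a cheap and accurate equilibrium at every scale, although by Theorem 4 no payment function achieves this cost under the dynamics.

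## 5 Selecting payments that match the lower bounds

Throughout this section, we assume that $\ln R\le\sqrt n$. Our constructions work for all $\theta\in[1,2]$, and hence for every $\eta\le1$. We specify $q(m)$ only for $m>n/2$.

Let $Y=\Lambda^{-1}(\epsilon)$. The *margin* of a feedback $m$ is $x(m)=m/n-1/2$. If $0<x(m)\le G(Y+3)$, its *position* is $y(m)=G^{-1}(x(m))$. Define the noise levels
$$\sigma=2\sqrt{\frac{\ln(nR)}n},\qquad\nu=\frac{\sigma}{\min_{[0,Y+3]}G'}.$$
Both tend to zero.

We call $K_t-1$ and $K_t$ the feedbacks *produced* in round $t$. The round is *typical* if both have margin within $\sigma$ of the agents' average bias in that round. Given the past, Hoeffding's inequality [1963] bounds the probability of an atypical round by $2e^{-2n(\sigma/2)^2}=2/(nR)^2$. So all rounds are typical with probability $1-O(n^{-2})$. By (1) and the definition of $\nu$, we have the following steering rule.

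> **(S)** Suppose that, in a typical round, every agent's incentive $Q$ is positive and satisfies $|\ln Q-\tau-c|\le d$, where $[c-d,c+d]\subset(\nu,Y+3-\nu)$. Then both feedbacks produced have positions within $d+\nu$ of $c$. In particular, the verdict is correct.

Fix a constant $z>0$ with $G(z)<(2\rho-1)(f(\epsilon/2)-1/2)$. The average bias in round $0$ lies between the right-hand side of this inequality and $G(Y)$. So if round $0$ is typical, it produces positions in $(z,Y+1]$.

We first settle the two benchmarks. The *threshold* payment function pays $\omega$ to each agent in the majority and nothing to the others. It is supermodular, with $q(m)=\omega$ for $m>n/2$.

**Theorem 7 (benchmarks).** *Let $\ln R\le\sqrt n$. The threshold function with $\omega=4$ is reliable and has cost $O(n)$. If reliability and cost refer to a single known $\theta$, some threshold function is reliable with cost $O(\sqrt{n\log(nR)})$, and every reliable payment function has cost $\Omega(\sqrt n)$.*

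*Proof.* For the first claim, apply (S) with $c=\ln4-\tau$ and $d=0$. For known $\theta$, take $\omega=\theta e^{2\nu}$ and apply (S) with $c=2\nu$ and $d=0$. The effort per round is at most $n\theta\Lambda(2\nu)=O(n\sigma)$.

For the lower bound, consider a state $k$ with $e(k)\le n/4$, and reset the agents' biases to zero one at a time. At each step, the number $X$ of $T$-votes among the other agents has variance at least $n/8-1/4$. By unimodality, the total variation distance between $X$ and $X+1$ is $\max_j\Pr[X=j]=O(n^{-1/2})$. Resetting a bias $\beta$ thus changes the distribution of the tally by $O(|\beta|/\sqrt n)$. At the end, this distribution is $\mathrm{Bin}(n,1/2)$. By (4), for $t<R$,
$$v_t(k)\le\tfrac12+O(e(k)/\sqrt n).$$
The same bound is trivial when $e(k)>n/4$. Since $\mathbb E[v_t(K_t)]\ge2/3$, we get $\mathbb E[e(K_t)]=\Omega(\sqrt n)$ for every $t<R$. ∎

When the scale is unknown, we spend one expensive round to measure it. The next round writes the measurement into a small margin. Both steps are carried out by the same fixed payment function, using different ranges of feedback.

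**Lemma 8 (calibration).** *Let $M$ be an integer with $3\le M\le1/(4\nu)$, and let $c_0,\dots,c_{M-1}\in(2\nu,z)$. Any choice of $q$ on the feedbacks with position at most $z$ can be extended, by positive values bounded by a constant, so that the following holds for every $\theta\in[1,2]$. With probability $1-O(n^{-1/2})$, all rounds are typical, rounds $0$, $1$ and $2$ have correct verdicts, and there is an index $s$ with $|\tau-s/M|\le1/M$ such that round $2$ has total effort $O(nc_s)$ and produces positions within $2\nu$ of $c_s$.*

*Proof.* If $y(m)\in(z,Y+1]$, set $\ln q(m)=Y+2$. If $y(m)\in(Y+1,Y+3]$, define the estimate $\hat\tau(m)=Y+2-y(m)$. Let $s(m)$ be the element of $\{0,\dots,M-1\}$ nearest to $M\hat\tau(m)$, with ties broken downwards, and set
$$\ln q(m)=\hat\tau(m)+c_{s(m)}.$$
For all larger $m$, set $q(m)=1$.

Suppose that all rounds are typical. Then every agent has incentive $e^{Y+2}$ in round $1$. By (S), the positions produced are within $\nu$ of $Y+2-\tau$, and so lie in $(Y+1,Y+3]$. Both feedbacks therefore satisfy $|\hat\tau(m)-\tau|\le\nu$.

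Among the integers $m$ that satisfy this inequality, $M\hat\tau(m)$ is monotone and varies by at most $1/2$. So $s(m)$ changes at most once, and at most one value of $K_1$ gives $s(K_1-1)\ne s(K_1)$. Given a typical round $0$, the tally $K_1$ is binomial with variance $\Omega(n)$. It takes this value with probability $O(n^{-1/2})$.

Outside this event, both feedbacks have the same index $s$. Since $M\hat\tau(m)\in[-1/4,M\ln2+1/4]\subset[-1/2,M-1/2]$, we have $|s-M\tau|\le1/2+1/4$. In round $2$, every incentive $Q$ satisfies $|\ln Q-\tau-c_s|\le\nu$. The remaining claims follow from (S) and (1). ∎

It remains to preserve the measurement cheaply. In the first construction, the tally alternates between a narrow *cell* and a wider *ramp*. The cell identifies two digits of $\tau$. The ramp identifies the first digit, and the jury's response to it recovers the second.

**Theorem 9.** *Let $\ln R\le\sqrt n$. There is a majority-favouring payment function under which, for every $\theta\in[1,2]$, all verdicts are correct with probability $1-O(n^{-1/2})$, and whose cost is*
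$$O\big(n^{5/6}\log^{1/6}(nR)+n/R\big).$$

*Proof.* Let $N=\lfloor(5\nu)^{-1/3}\rfloor$ and $M=N^2$, so that $2\nu<1/(2N^3)$. For $s=jN+i$ with $i,j\in\{0,\dots,N-1\}$, define
$$c_s=\frac2N-\frac i{N^2}+\frac j{N^3},\qquad r_j=\frac4N+\frac{4j}{N^2}.$$
Cell $s$ consists of the feedbacks with $|y(m)-c_s|<1/(2N^3)$. Ramp $j$ consists of those with $|y(m)-r_j|<2/N^2$. The numbers $N^3c_s$ are distinct integers, so the cells are disjoint, and their positions lie in $(1/N,3/N)$. The ramps are also disjoint, and their positions lie in $(3/N,8/N)$. For large $n$, we have $8/N<z$. Set
$$\ln q(m)=\begin{cases}\dfrac s{N^2}+r_j&\text{on cell }s=jN+i,\\[2ex]\dfrac{j+2}N+\dfrac j{N^3}+r_j-y(m)&\text{on ramp }j.\end{cases}$$
Set $q(m)=1$ at all other positions up to $z$, and extend $q$ by Lemma 8, whose hypotheses hold for large $n$. All these incentives are positive, so the payments are majority-favouring.

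Assume the event of Lemma 8, and let $s=jN+i$ be the index it provides. Then $u=s/N^2-\tau$ satisfies $|u|\le1/N^2$, and both feedbacks produced in round $2$ lie in cell $s$.

Whenever both feedbacks lie in cell $s$, every agent has $\ln Q-\tau=r_j+u$. By (S), the next positions are within $\nu$ of $r_j+u$, and hence lie on ramp $j$. In the following round, $\ln Q-\tau$ is therefore within $\nu$ of
$$\frac{j+2}N+\frac j{N^3}-u-\tau=\frac{j+2}N+\frac j{N^3}-\frac{jN+i}{N^2}=c_s.$$
By (S), the positions produced are within $2\nu$ of $c_s$, so both feedbacks are back in cell $s$. By induction, the jury alternates between cell $s$ and ramp $j$, and all verdicts are correct.

On this event, every round after round $1$ has total effort $O(n/N)=O(n\sigma^{1/3})$. Since the incentives are bounded by a constant, no round ever has effort more than $O(n)$. Thus round $1$ adds $O(n/R)$ to the cost, and the complementary event adds $O(\sqrt n)$. ∎

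By Theorem 5, a polynomial improvement requires $q(m)<0$ for some $m>n/2$. We exploit the fact that the two feedbacks of a round have different parities. This lets us push about half of the jury towards the majority, and the other half slightly less strongly against it. The effect of the unknown scale on the tally then almost cancels.

**Theorem 10.** *Let $\ln R\le\sqrt n$. There is a payment function under which, for every $\theta\in[1,2]$, all verdicts are correct with probability $1-O(n^{-1/2})$, and whose cost is*
$$O\big(n^{3/4}\log^{1/4}(nR)+n/R\big).$$

*Proof.* Let $g_0$ be the right derivative of $G$ at $0$. We first record the cancellation. There is a constant $a_0$, depending only on $f$, such that
$$\big|\alpha G(y+2x/g_0)-(1-\alpha)G(y)-x\big|\le a_0x/M\tag{8}$$
whenever $M\ge1$, $0\le y\le2/M$, $0<x\le1/M$ and $|\alpha-1/2|\le2x$. Indeed, the expression inside the absolute value equals
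$$\left(\frac{G(y+2x/g_0)-G(y)}2-x\right)+\left(\alpha-\frac12\right)\big(G(y+2x/g_0)+G(y)\big).$$
On $[y,y+2x/g_0]$, we have $G'=g_0+O(1/M)$ and $G=O(1/M)$. So both terms are $O(x/M)$.

Let $a=\max\{a_0+1,\ 2\max G'/\min G'\}$, with the extrema of $G'$ taken over $[0,Y+3]$. Define
$$M=\big\lfloor(e^{3a}\sigma)^{-1/2}\big\rfloor,\qquad x_s=\frac{e^{-3a}}M\left(1+\frac{3a}M\right)^s\quad(0\le s<M).$$
Then $M\sigma\le x_s\le1/M$. Cell $s$ now consists of the feedbacks with $|x(m)-x_s|\le ax_s/M$. For large $n$, we have $M>3a$, and so $1+a/M<(1+3a/M)(1-a/M)$. Hence the cells are disjoint. The margins in cell $s$ lie in $(0,2x_s]$, and for large $n$ their positions are below $z$. On cell $s$, set
$$q(m)=\begin{cases}\exp\left(\dfrac{s+1}M+\dfrac{2x_s}{g_0}\right)&\text{if $m$ is even},\\[2ex]-\exp\left(\dfrac{s+1}M\right)&\text{if $m$ is odd}.\end{cases}$$
Set $q(m)=1$ at all other positions up to $z$. Extend $q$ by Lemma 8 with $c_s=G^{-1}(x_s)$. Its hypotheses hold for large $n$, because $x_s\ge M\sigma$ and $M=\Theta(\sigma^{-1/2})$.

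Assume the event of Lemma 8, with index $s$. The margins produced in round $2$ differ from $x_s$ by at most
$$2\nu\max G'\le a\sigma\le ax_s/M,$$
so both feedbacks lie in cell $s$.

Suppose that both feedbacks produced in round $t$ lie in cell $s$. The fraction $\alpha$ of agents who receive the even feedback is $K_t/n$ or $1-K_t/n$. Hence $|\alpha-1/2|\le2x_s$. Let $y=(s+1)/M-\tau$, which lies in $[0,2/M]$. By (1), the average bias in round $t+1$ is
$$\alpha G(y+2x_s/g_0)-(1-\alpha)G(y).$$
This round is typical, so by (8) it produces margins within $a_0x_s/M+\sigma\le ax_s/M$ of $x_s$. By induction, the feedbacks never leave cell $s$, and all verdicts are correct.

On this event, every round after round $1$ has total effort $O(n/M)=O(n\sqrt\sigma)$. As in Theorem 9, round $1$ and the complementary event add $O(n/R+\sqrt n)$ to the cost. ∎

This completes the table in the introduction. Our lower bounds apply to every family of juries that contains the one studied here. The constructions are asymptotic, and they rely on the known shape of $f$ and on agents who respond to the last tally alone. We do not know whether sublinear cost is possible when the shape of $f$ is also uncertain, with its derivatives known up to constant factors. It also remains open whether the logarithmic factors are necessary, and how the exponents change when agents average their feedback over several rounds.
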